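# A Short Proof that Self-Correcting Self-Consuming Loops Are Stable

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models are often retrained on data that they helped to produce. The main theorem of Gillman et al. (2024) says that such a loop is stable near the optimal parameters, and that correcting the synthetic data improves the rate. Their proof constructs the retraining map with the implicit function theorem, then computes and bounds its Jacobian. We replace this analysis with two steps: we evaluate the gradient of the training objective at one explicit point, and we apply strong concavity. The argument gives a strictly better rate and allows more synthetic data. We also make explicit a localization that the original proof uses without stating it, and show by example that it cannot be dropped.

## 1. Introduction

A model that is fine-tuned on its own samples passes its errors on to the next generation. Real data damps these errors, and so does any procedure that moves the samples toward the target distribution. Gillman et al. (2024, Theorem 4.3) quantify both effects. They bound the distance to the optimal parameters by a geometrically decaying term plus a sampling error, and they show that a correction of strength $\gamma$ divides the geometric rate by $1+\gamma$.

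In this paper we derive their theorem from one observation. The training objective is a weighted sum of three expected log-likelihoods, and *the maximizer of each one is known*. The weighted average of these three points is almost a critical point of the sum. By strong concavity, the maximizer of the sum must be close to it.

Our **main findings** are:

1. One short lemma (Lemma A.1) shows that the infinite-sample update exists, is unique, and moves toward the optimum. Its proof uses no implicit function theorem, mixed derivative, or matrix inverse.
2. An induction then gives the stability estimate, with a smaller rate and under a weaker condition on the amount of synthetic data (Theorem 4.2 and Corollary 4.3).

One point in the original statement needs care. Its update is a "local argmax," and its proof treats every iterate as lying in a small ball around the optimum. If the local maximization is carried out in that ball, we obtain the stated estimate for every size of sampling error. If the update may leave the ball, the printed statement is false (Section 6). In that case we prove the estimate up to the first exit, and show that no exit occurs when the sampling error is small.

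## 2. Related Work

### 2.1 Training Generative Models on Synthetic Data

Bertrand et al. (2024) introduced the framework and assumptions used here, and proved stability without correction. Gillman et al. (2024) added the correction and kept the method. They show that the optimum is a fixed point, apply the implicit function theorem, and check that the resulting critical point is a maximum. They then differentiate the update, identify a mixed derivative with a Hessian, and bound the Jacobian through a Neumann series.

Ferbach et al. (2024, Theorem 2.2) extend the proof of Bertrand et al. to larger amounts of uncorrected data. Wei et al. (2026) carry the Jacobian method over to networks of models. When the model class contains all distributions, retraining returns the training mixture exactly and geometric convergence is immediate; see Hardt (2026, Section 6.1). Our weighted average plays the role of that mixture for a parametric class, which need not contain the data distribution.

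### 2.2 Iterated Maximization of Concave Objectives

Locating a maximizer by strong concavity is a standard technique. Balakrishnan et al. (2017, Theorem 1) use it for the EM algorithm, and Perdomo et al. (2020) use it for performative prediction. Our finite-sample induction, including its small-error condition, is the one in Balakrishnan et al. (2017, Theorem 2). The infinite-sample update also resembles the Kullback proximal steps of Chrétien and Hero (2000).

What we add is the choice of comparison point. Comparing the update directly with the optimum gives a rate that involves the largest curvature of the likelihood, which the assumptions do not bound. At the weighted average, that contribution cancels.

## 3. Overall Training Procedure

Fix an augmentation percentage $\lambda>0$ and a correction strength $\gamma\ge0$. Generation $0$ is fitted by maximum likelihood to $n$ real samples. Each later generation is obtained in two steps:

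1. Draw $\lfloor\lambda n\rfloor$ samples from the corrected distribution of the current model.
2. Fine-tune the model on these samples together with the real ones.

## 4. Theoretical Analysis

### 4.1 Preliminaries

Let $(p_\theta)_{\theta\in\Theta}$, with $\Theta\subset\mathbb R^d$, be the model class. Write

$$
F(u)=\mathbb E_{x\sim p_{\rm data}}[\log p_u(x)],\qquad K_\theta(u)=\mathbb E_{x\sim p_\theta}[\log p_u(x)].
$$

All derivatives are taken in $u$, and all norms are Euclidean or spectral. Let $\theta^\star$ be a maximizer of $F$ of least norm. Let $\varepsilon$ be the Wasserstein-2 distance between $p_{\theta^\star}$ and $p_{\rm data}$.

The corrected distribution is $\pi_\gamma p_\theta=(p_\theta+\gamma p_{\theta^\star})/(1+\gamma)$. With infinitely many samples, fine-tuning from $\theta$ has the objective

$$
H_\theta(u)=F(u)+\lambda\,\mathbb E_{x\sim\pi_\gamma p_\theta}[\log p_u(x)].
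$$

For $\theta$ near $\theta^\star$, let $G^\infty(\theta)$ be the local maximizer of $H_\theta$ near $\theta^\star$. Lemma A.1 shows that there is exactly one.

Let $G^n(\theta)$ be the local maximizer selected when the two expectations are replaced by averages over $n$ and $\lfloor\lambda n\rfloor$ samples. Gillman et al. denote these two maps by $\pi_\gamma\mathcal G^\infty_\lambda$ and $\pi_\gamma\mathcal G^n_\lambda$. The loop is $\theta_{t+1}=G^n(\theta_t)$.

### 4.2 Assumptions

We work under Assumption 4.2 of Gillman et al., which reads as follows in our notation.

**Assumption 4.1.**

1. There is $L>0$ such that $x\mapsto\nabla^2\log p_u(x)$ is $L$-Lipschitz for every $u$ near $\theta^\star$.
2. $F$ is $C^2$ near $\theta^\star$, and $\mathbb E_{x\sim p_{\rm data}}[\nabla^2\log p_u(x)]\big|_{u=\theta^\star}\preceq-\alpha I$ for some $\alpha>0$.
3. There are $a,b,\varepsilon_{\rm OPT}\ge0$ and a neighborhood $U$ of $\theta^\star$ such that, for each $\delta\in(0,1)$, with probability at least $1-\delta$,
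$$
\|G^n(\theta)-G^\infty(\theta)\|\le\tau_n(\delta):=\varepsilon_{\rm OPT}+\frac a{\sqrt n}\sqrt{\log\frac b\delta}\qquad\text{for all }\theta\in U,\ n\in\mathbb N.
$$

We also keep the smoothness conventions that are implicit in their paper. Hessians may be computed under the expectation, and $\nabla^2K_\theta(u)$ is continuous in $(\theta,u)$ near $(\theta^\star,\theta^\star)$. Their use of the implicit function theorem asks for more, namely that $\nabla K_\theta(u)$ be continuously differentiable in both variables.

### 4.3 Iterative Fine-Tuning with Correction

The result says that each generation multiplies the error by at most $q$ and adds at most $\tau_n(\delta)$. Any $q<1$ above the threshold $q_0$ is allowed, where

$$
c=\frac{\lambda}{(1+\lambda)(1+\gamma)},\qquad q_0=c\Big(1+\frac{\varepsilon L}{\alpha}\Big).
$$

**Theorem 4.2 (Stability with correction).** *Suppose that Assumption 4.1 holds and that $q_0<q<1$. Let $B$ be a closed ball around $\theta^\star$ of sufficiently small radius $r>0$. For each $\delta\in(0,1)$, with probability at least $1-\delta$,*

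$$
\|\theta_t-\theta^\star\|\le\tau_n(\delta)\sum_{i=0}^{t-1}q^i+q^t\|\theta_0-\theta^\star\| \tag{1}
$$

*for every $t\ge1$ such that $\theta_0,\dots,\theta_{t-1}\in B$. On the same event, if $\theta_0\in B$, then (1) holds for all $t\ge1$ in each of the following cases:*

- *(a) the local maximization defining $G^n$ is carried out within $B$;*
- *(b) the local maximization is unrestricted and $\tau_n(\delta)\le(1-q)r$.*

The proof is in Appendix A. The theorem of Gillman et al. corresponds to one choice of $q$.

**Corollary 4.3 (Gillman et al., Theorem 4.3).** *Suppose that $\lambda(1+\varepsilon L/\alpha)<\frac{1+\gamma}{2+\gamma}$, and put*

$$
\rho(\lambda)=\frac{\lambda(\alpha+\varepsilon L)}{\alpha-\lambda(\alpha+\varepsilon L)}.
$$

*Then $q_0<\rho(\lambda)/(1+\gamma)<1$. Hence Theorem 4.2 applies with $q=\rho(\lambda)/(1+\gamma)$, and its conclusion (1) gives*

$$
\|\theta_t-\theta^\star\|\le\tau_n(\delta/t)\sum_{i=0}^{t}\Big(\frac{\rho(\lambda)}{1+\gamma}\Big)^i+\Big(\frac{\rho(\lambda)}{1+\gamma}\Big)^t\|\theta_0-\theta^\star\|. \tag{2}
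$$

*Proof.* Put $s=\lambda(1+\varepsilon L/\alpha)$, so that $0<s<1$ and $\rho(\lambda)=s/(1-s)$. Then

$$
(1+\gamma)q_0=\frac{s}{1+\lambda}<\frac{s}{1-s}<1+\gamma,
$$

where the last inequality is the hypothesis rearranged. Finally, $\tau_n(\delta)\le\tau_n(\delta/t)$. ∎

**Remark 4.4.** Our proof also fills two small gaps in the original one. The uniqueness proposition there assumes $\varepsilon L<\alpha$, which is not a hypothesis of the theorem and which we do not need. In addition, a Jacobian bound at the single point $\theta^\star$ gives only a slightly larger contraction constant on a ball. The strict inequality $q_0<\rho(\lambda)/(1+\gamma)$ leaves room for the exact constant in (2).

**Remark 4.5.** The condition $q_0<1$ is equivalent to $\lambda(\varepsilon L/\alpha-\gamma)<1+\gamma$. For $\gamma=0$ it reads $\lambda\varepsilon L<\alpha$, whereas Ferbach et al. require $2\lambda\varepsilon L<\alpha$ and $\varepsilon L<\alpha$. For $\gamma\ge\varepsilon L/\alpha$ it holds for every $\lambda$. Correction therefore permits larger augmentation percentages, as Conjecture 4.7 of Gillman et al. anticipates. We make no claim about the part of that conjecture concerning initialization.

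## 5. Toy Example: Gaussian

The constant $c$ comes from the following case. Let $p_\theta=\mathcal N(\theta,I)$ and $p_{\rm data}=p_0$, so that $\theta^\star=0$ and $\varepsilon=0$. With $\mu=\lambda/(1+\gamma)$,

$$
H_\theta(u)=-\tfrac12(1+\lambda-\mu)\|u\|^2-\tfrac12\mu\|u-\theta\|^2+\text{const}.
$$

The maximizer is the weighted average $G^\infty(\theta)=\mu\theta/(1+\lambda)=c\theta$, so the rate $q_0=c$ is exact here. The general proof shows that $c\theta$ is still a good guess for $G^\infty(\theta)$.

## 6. Toy Example: The Circle

We now show that (2) can fail when the iterates are free to leave $B$. This section is not used in the proof of Theorem 4.2.

Let $\Theta=\mathbb R$, let $p_\theta(x)\propto e^{\cos(x-\theta)}$ on $[-\pi,\pi]$, and let $p_{\rm data}=p_0$. Then $\theta^\star=0$ and $\varepsilon=0$. Parts 1 and 2 of Assumption 4.1 hold with $L=1$ and $\alpha=\mathbb E_{p_0}[\cos x]>0$. Take $\gamma=0$ and $\lambda=1/3$, so that the hypothesis of Corollary 4.3 holds and $\rho(\lambda)=1/2$.

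Following Bertrand et al., let each update select the local maximizer nearest to the current parameter. Every objective, empirical or not, has the form $\operatorname{Re}(we^{-iu})+\text{const}$ with $w\in\mathbb C$. Both updates therefore move $\theta$ by at most $\pi$, and part 3 holds with $U=\mathbb R$, $a=0$, $b=1$ and $\varepsilon_{\rm OPT}=2\pi$. Estimate (2) would imply

$$
|\theta_t|<4\pi+|\theta_0|. \tag{3}
$$

Take $n=3$, with real samples $x_1,x_2,x_3$, and put $z=\frac13\sum_je^{ix_j}$. Then $\theta_0=\arg z\in(-\pi,\pi]$. Each update uses one synthetic point, which we write as $\theta_t+\xi_t$ modulo $2\pi$. Here $\xi_t\sim p_0$ is independent of the real data, and it may be either redrawn or reused at each step. The corresponding coefficient is $w=z+\frac13e^{i(\theta_t+\xi_t)}$.

Consider the event that $|z|\le1/6$ and $\xi_0,\dots,\xi_{35}\in[\pi/3,2\pi/3]$. On this event, $\arg w$ is within $\arcsin(1/2)=\pi/6$ of $\theta_t+\xi_t$ modulo $2\pi$. Hence $\theta_{t+1}-\theta_t\in[\pi/6,5\pi/6]$ for $t\le35$, and

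$$
\theta_{36}\ge6\pi-|\theta_0|\ge4\pi+|\theta_0|,
$$

contradicting (3).

Requiring $\theta_0$ to be close to $0$ does not help. For uniform samples, $|z|$ and $\arg z$ are independent, and $|z|\le1/6$ has positive probability. The actual joint density of the three samples varies by a factor of at most $e^6$. So, conditionally on $\theta_0$ lying in any neighborhood of $0$, our event has probability at least some absolute constant $\delta_0>0$. The unlocalized statement thus fails for every $\delta<\delta_0$.

## 7. Conclusion

Near the optimum, a round of corrected fine-tuning approximately averages the current parameters with the optimal ones. The current parameters receive weight $c$, and misspecification of the model adds at most $c\,\varepsilon L/\alpha$ to the limiting rate. The stability theorem follows from this description and strong concavity.

## Appendix A. Mathematical Theory: The Proof of Theorem 4.2

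### A.1 Setup and Notation

Translate the parameters so that $\theta^\star=0$. Put $\mu=\lambda/(1+\gamma)=(1+\lambda)c$. Then

$$
H_\theta=F+(\lambda-\mu)K_0+\mu K_\theta. \tag{4}
$$

The function $F$ is maximal at $0$. The function $K_\theta$ is maximal at $\theta$, because $K_\theta(\theta)-K_\theta(u)=\mathrm{KL}(p_\theta\,\|\,p_u)\ge0$.

The matrices $A=-\nabla^2F(0)$ and $C=-\nabla^2K_0(0)$ satisfy

$$
A\succeq\alpha I,\qquad C\succeq0,\qquad\|C-A\|\le\varepsilon L. \tag{5}
$$

The first bound is Assumption 4.1(2), and the second holds because $0$ maximizes $K_0$. For the third, Assumption 4.1(1) gives $\|C-A\|\le L\,\mathbb E\|X-Y\|\le L(\mathbb E\|X-Y\|^2)^{1/2}$ for every coupling $(X,Y)$ of $p_0$ and $p_{\rm data}$.

### A.2 Convergence for Infinite Sampling

**Lemma A.1.** *Let $q_0<q<1$, and let $B$ be a sufficiently small closed ball around $0$. For every $\theta\in B$, the function $H_\theta$ has exactly one local maximizer $G^\infty(\theta)$ in $B$, and $\|G^\infty(\theta)\|\le q\|\theta\|$.*

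*Proof.* **We first evaluate the gradient at $c\theta$.** Each term of (4) has zero gradient at its own maximizer. Integrate its Hessian along the segment from that maximizer to $c\theta$. By continuity of the Hessians, as $\theta\to0$,

$$
\begin{aligned}
\nabla H_\theta(c\theta)&=-A(c\theta)-(\lambda-\mu)C(c\theta)-\mu C(c\theta-\theta)+o(\|\theta\|)\\
&=c\,(C-A)\theta+o(\|\theta\|),
\end{aligned} \tag{6}
$$

where we used $\mu-\lambda c=c$.

**We now apply strong concavity.** The hypothesis $q>q_0$ says that $c\,\varepsilon L<\alpha(q-c)$. Choose $\beta\in(0,\alpha)$ with $c\,\varepsilon L<\beta(q-c)$. By (5), $\nabla^2H_0(0)=-A-\lambda C\preceq-\alpha I$. By continuity, (5) and (6), every small enough $B$ therefore satisfies

$$
\nabla^2H_\theta(u)\preceq-\beta I,\qquad\|\nabla H_\theta(c\theta)\|\le\beta(q-c)\|\theta\|\qquad\text{for all }\theta,u\in B. \tag{7}
$$

Fix $\theta\in B$, and let $g$ maximize $H_\theta$ over $B$. Since $c\theta\in B$ and $B$ is convex, $\langle\nabla H_\theta(g),g-c\theta\rangle\ge0$. Combining this with (7) gives

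$$
\beta\|g-c\theta\|^2\le\langle\nabla H_\theta(c\theta)-\nabla H_\theta(g),\,g-c\theta\rangle\le\beta(q-c)\|\theta\|\,\|g-c\theta\|.
$$

Thus $\|g-c\theta\|\le(q-c)\|\theta\|$, and so $\|g\|\le q\|\theta\|$. In particular, $g$ is interior to $B$ and is a local maximizer of $H_\theta$. By strict concavity it is the only one in $B$. ∎

### A.3 Stability for Finite Sampling

*Proof of Theorem 4.2.* Take $B\subset U$ as in Lemma A.1, and work on the event of Assumption 4.1(3). Whenever $\theta_k\in B$,

$$
\|\theta_{k+1}\|\le\|G^n(\theta_k)-G^\infty(\theta_k)\|+\|G^\infty(\theta_k)\|\le\tau_n(\delta)+q\|\theta_k\|. \tag{8}
$$

Applying (8) for $k=0,\dots,t-1$ gives (1).

Now suppose that $\theta_0\in B$. In case (a), all iterates lie in $B$ by definition. In case (b) they do so by induction, since the right side of (8) is at most $(1-q)r+qr=r$. ∎

**Remark A.2.** Assumption 4.1(3) is uniform in $\theta$, so one event covers all generations. One could instead read it as a separate guarantee for each generation's samples. In that case, fix $t$, apply it to each of the first $t$ updates with failure probability $\delta/t$, and take a union bound. The same proof gives Theorem 4.2 through generation $t$, with $\tau_n(\delta/t)$ in place of $\tau_n(\delta)$ throughout. This yields (2) with probability at least $1-\delta$ for each fixed $t$, which is the form reached in the original proof.

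### A.4 Discussion: The Main Limitation

Like the original theorem, the result is local and concerns an idealized correction. The radius $r$ does not depend on $n$, $\delta$ or $t$. It does depend on $U$, on $\lambda$, $\gamma$ and $q$, and on how fast the Hessians vary near $\theta^\star$, which the assumptions do not quantify.
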